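# ON THE AMOUNT OF CALMNESS NEEDED IN OPTIMALITY CONDITIONS FOR SET-VALUED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

*Summary.* A locally Lipschitz function on $\mathbb R^n$ is minimized subject to $0\in F(x)$, $x\in S$, where $S$ and the graph of $F$ are closed. The multiplier rule with limiting normals is shown to hold unless the value function falls at an infinite rate along some rectifiable path of perturbations. This determines exactly which lower bounds on the value function guarantee the rule. If each nonzero abnormal multiplier exposes a vertex of a fixed polytope with at least two vertices, calmness has to be checked only along finitely many sequences. Under this polytope condition alone, the rule holds for almost every right-hand side. For planar and for convex cones of abnormal multipliers, the condition is best possible in both assertions.

*Keywords:* Set-valued map, coderivative, calmness, value function, abnormal multiplier.

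*AMS Subject Classification:* Primary: 49J53, Secondary: 90C31, 90C46.

## 1. INTRODUCTION

This paper concerns the problem

$$f(x)\to\inf\quad\text{subject to}\quad 0\in F(x),\quad x\in S, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has a closed graph and $S$ is closed. Let $Q$ be the feasible set and $f_1(x)=\operatorname{dist}_{F(x)}(0)$. Outrata [12, Prop. 2.1] proved that a local solution $\hat x$ satisfies

$$0\in\partial f(\hat x)+D^*F(\hat x,0)(y^*)+N_S(\hat x) \tag{1.2}$$

for some $y^*$, with all three terms taken in Clarke's sense, provided that

(i) $f_1$ is Lipschitz around $\hat x$;

(ii) $\operatorname{dist}_Q\le\kappa f_1$ on $S$ near $\hat x$, for some $\kappa$;

(iii) the projection of $0$ onto $F(x)$ has a selection continuous at $\hat x$.

He also observed that calmness of the problem (cf. [1], [2]) can replace (ii). It is now known that (iii) is superfluous and that the smaller limiting objects may be used [8], [17]. Later qualification conditions involve directional subregularity [5], [10], subregularity of a linearization [6] and asymptotic regularity [11]. Multipliers can also be obtained from subgradients of the value function, once these are known to exist [14].

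Calmness asks for a linear lower bound on the optimal value at *all* small perturbations. Our aim is to find out how much of this is needed. The main result, Prop. 2.1, replaces the lower limit in the definition of calmness by an upper limit along each rectifiable path. Prop. 2.2 shows that this covers every lower bound which guarantees the rule. The result contains the theorem of [12] and its limiting version. It also applies to problems where calmness and the qualification conditions just cited all fail, although we do not claim that the conditions of [5], [6], [10], [11] imply ours. Prop. 2.3 uses the abnormal multipliers to reduce the set of tested perturbations further.

In Sect. 3 we deduce a rule valid for almost all right-hand sides. Such rules are known for inequality constraints [2], for sufficiently smooth data [16] and for tame maps [7]. The closest argument known to us is that of Rifford [13] in sub-Riemannian geometry, who treats a one-dimensional space of abnormal lifts by the Denjoy–Young–Saks theorem. Our proof uses a measure-preserving rearrangement instead, and it covers nonconvex cones for which no single direction of perturbation is transversal to all abnormal multipliers.

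We recall the notions used below.

**Definition 1.1.** For a closed set $\Omega$ and $z\in\Omega$, a *regular normal* at $z$ is an element of the negative polar of the contingent cone. The *normal cone* $N_\Omega(z)$ consists of all limits of regular normals at points of $\Omega$ tending to $z$. The *subdifferential* of $g$ is $\partial g(x)=\{\xi\mid(\xi,-1)\in N_{\operatorname{epi}g}(x,g(x))\}$.

**Definition 1.2.** The *coderivative* of a map $\Phi$ with closed graph $G$ is
$$D^*\Phi(x,s)(\lambda)=\{x^*\mid(x^*,-\lambda)\in N_G(x,s)\}.$$

Clarke's normal cone is the closed convex hull of $N_\Omega(z)$, so (1.2) in this sense implies its Clarke version. We need the following facts from [15, Chaps. 6, 8–10] about closed sets and locally Lipschitz functions.

- The maps $N_\Omega$ and $\partial g$ have closed graphs, and subgradients are bounded by the local Lipschitz constant.
- One has $\partial(g+h)\subset\partial g+\partial h$, and $0\in\partial g(z)+N_\Omega(z)$ at a local minimizer of $g$ on $\Omega$.
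- If $N_\Omega(z)\cap-N_{\Omega'}(z)=\{0\}$, then $N_{\Omega\cap\Omega'}(z)\subset N_\Omega(z)+N_{\Omega'}(z)$.

All norms are Euclidean, $B(z,\delta)$ is a closed ball and $B=B(0,1)$. Cones need not be convex. A polytope is the convex hull of a finite set.

## 2. OPTIMALITY CONDITIONS

We collect the constraints in the map $\Phi(x)=F(x)\times(x-S)$. If $S=\mathbb R^n$, we simply take $\Phi=F$. By [11, Lemma 2.1],

$$D^*\Phi(x,(y,0))(y^*,u^*)=D^*F(x,y)(y^*)+u^*\quad\text{if } u^*\in N_S(x), \tag{2.1}$$

and the left-hand side is empty otherwise.

From now on $\Phi:\mathbb R^n\rightrightarrows\mathbb R^d$ may be any map with closed graph $G$. For $(x,p)\in G$, the set of *multipliers* and the closed cone of *abnormal multipliers* are

$$\Lambda(x,p)=\{\lambda\mid 0\in\partial f(x)+D^*\Phi(x,p)(\lambda)\},\qquad \Lambda_0(x,p)=\{\lambda\mid 0\in D^*\Phi(x,p)(\lambda)\}.$$

By (2.1), relation (1.2) holds for some $y^*$ exactly when $\Lambda(\hat x,0)\neq\emptyset$.

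Let $\hat x$ be a local minimizer of $f$ subject to $0\in\Phi(x)$. Fix $\varepsilon>0$ for which the value function

$$\psi(s)=\inf\{f(x)\mid x\in B(\hat x,\varepsilon),\ s\in\Phi(x)\}$$

satisfies $\psi(0)=f(\hat x)$. We call the problem *calm on a set* $T\subset\mathbb R^d$ if, for some $r\ge0$,

$$\psi(s)\ge\psi(0)-r|s|\quad\text{for all } s\in T. \tag{2.2}$$

Ordinary calmness is the case $T=\mathbb R^d$. By a *path* we mean a 1-Lipschitz map $\gamma:[0,a]\to\mathbb R^d$, $a>0$, with $\gamma(0)=0$ and $\gamma(t)\ne0$ for $t>0$.

**Proposition 2.1.** *Let $\hat x$ be a local solution and suppose that*

$$\limsup_{t\downarrow0}\frac{\psi(\gamma(t))-\psi(0)}{t}>-\infty\quad\text{for every path }\gamma. \tag{2.3}$$

*Then $\Lambda(\hat x,0)\ne\emptyset$.*

No uniformity with respect to $\gamma$ is required. To recover the theorem of [12], recall from its proof that under (i) and (ii) the function $f+r(f_1+\operatorname{dist}_S)$ has a local minimum at $\hat x$ for some $r$. If $s=(y,u)\in\Phi(x)$, then $f_1(x)\le|y|$ and $\operatorname{dist}_S(x)\le|u|$. Thus $\psi(s)\ge\psi(0)-2r|s|$ for small $\varepsilon$, which gives (2.3).

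In [12] only the values of $F$ are assumed closed. This causes no loss: by (i), the inequality $f_1(x)\le|y|$ persists near $\hat x$ on the closure of the graph, and taking the closure does not change Clarke's cones.

All our positive results rest on one lemma.

**Lemma 2.1.** *Let $(x_0,p_0)\in G$ and $\Lambda(x_0,p_0)=\emptyset$. Let $r\ge0$ and let $C$ be a closed cone with $C\cap\Lambda_0(x_0,p_0)=\{0\}$. Then every sufficiently small $c>0$ has the following property. Suppose that $K\subset\mathbb R^d$ is closed, $\bar s\in\mathbb R^d$,*

$$(x,s)\in G\cap B((x_0,p_0),c),\qquad s\in K,\qquad N_K(s)\subset C,$$

*and $h$ is $c$-Lipschitz near $x$. Then $(x,s)$ is not a local minimizer of $f(x)+h(x)+r|s-\bar s|$ on $G\cap(\mathbb R^n\times K)$.*

*Proof.* Suppose that $(x,s)$ is such a minimizer. We claim that there are $\alpha\ge0$, $\lambda$ and $\xi\in\partial f(x)+cB$ with

$$\alpha+|\lambda|=1,\qquad(-\alpha\xi,-\lambda)\in N_G(x,s),\qquad\lambda\in C+\alpha rB. \tag{2.4}$$

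If $\Lambda_0(x,s)\cap N_K(s)$ contains a unit vector, take it for $\lambda$ and put $\alpha=0$. Otherwise the intersection rule applies and gives

$$0\in(\partial f(x)+cB)\times rB+N_G(x,s)+\{0\}\times N_K(s).$$

After normalization this is (2.4).

If the lemma were false, (2.4) would hold along a sequence $c\downarrow0$. Pass to a subsequence along which $\alpha,\lambda,\xi$ converge. If the limit $\alpha$ is positive, then $\lambda/\alpha\in\Lambda(x_0,p_0)$. If it is zero, then $\lambda$ is a unit vector in $C\cap\Lambda_0(x_0,p_0)$. Both cases are excluded. □

The next proof obtains a curve as a limit of discrete descent steps, a device familiar from the theory of descent curves, see [4]. Here the norm measuring the steps has to vary with the distance from the solution.

*Proof of Prop. 2.1.* Assume that $\Lambda(\hat x,0)=\emptyset$ and write $\hat z=(\hat x,0)$. For $j=1,2,\dots$ let $c_j$ be given by Lemma 2.1 with $C=\{0\}$ and $r=j$. We may assume that $c_1\le\min\{1,\varepsilon\}$ and $c_{j+1}\le c_j/4$. Put $\rho_j=c_j/2$ and $\tau_j=c_j\rho_j/2$, and let $\ell$ be a Lipschitz constant of $f$ on $B(\hat x,\varepsilon)$.

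Let $z=(x,s)\in G\cap B(\hat z,\rho_j)$ and $0<\delta\le\rho_j$. Choose $z'=(x',s')$ minimizing $f(x')+c_j|x'-x|+j|s'-s|$ over $G\cap B(z,\delta)$. By the lemma with $K=\mathbb R^d$, the point $z'$ is not interior to this ball. Comparing its value with that of $z$, we get

$$|z'-z|=\delta,\qquad f(x)-f(x')\ge\max\{c_j\delta,\ j|s'-s|\}. \tag{2.5}$$

We call the passage from $z$ to $z'$ a step of level $j$.

Fix $k\ge2$, put $\delta=\rho_k$ and start at $z_0=\hat z$. As long as $z_i=(x_i,s_i)$ lies in $B(\hat z,\rho_1)$, obtain $z_{i+1}$ by a step of the largest level $j\le k$ for which $z_i\in B(\hat z,\rho_j)$. All these points lie in $B(\hat z,c_1)$, and the numbers $t_i=f(\hat x)-f(x_i)$ satisfy

$$c_k\rho_k\le t_{i+1}-t_i\le\ell\rho_k .$$

Hence the process stops, at a point outside $B(\hat z,\rho_1)$. We claim that, for $j<k$,

$$|z_i-\hat z|>\rho_j\quad\Longrightarrow\quad t_i\ge\tau_j. \tag{2.6}$$

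It suffices to consider the first such $i$. Let $i'$ be the last index before $i$ with $|z_{i'}-\hat z|\le\rho_{j+1}$. Then $|z_{i'+1}-\hat z|\le2\rho_{j+1}\le\rho_j/2$. The steps leading from $z_{i'+1}$ to $z_i$ all have level $j$, and their total length is at least $\rho_j/2$. So (2.6) follows from (2.5).

Let $\sigma_k$ be the piecewise affine map with $\sigma_k(t_i)=s_i$. By (2.5) and (2.6), it is defined on $[0,\tau_1]$ and is $(1/j)$-Lipschitz on $[0,\tau_j]$ for every $j<k$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a map $\sigma$ with $\sigma(0)=0$ which is $(1/j)$-Lipschitz on $[0,\tau_j]$ for every $j$.

Given $t\in[0,\tau_1]$, choose for each $k$ a node $t_i$ within $\ell\rho_k$ of $t$. The corresponding points $z_i$ have a cluster point $(x,\sigma(t))\in G$ with $x\in B(\hat x,\varepsilon)$ and $f(x)=f(\hat x)-t$. Therefore

$$\psi(\sigma(t))\le\psi(0)-t,$$

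and in particular $\sigma(t)\neq0$ for $t>0$.

Let $l(t)$ be the length of $\sigma$ on $[0,t]$. The formula $\gamma(l(t))=\sigma(t)$ defines a path. Each $u\in(0,l(\tau_j)]$ equals $l(t)$ for some $t\le\tau_j$, and then $u\le t/j$. Thus $\psi(\gamma(u))-\psi(0)\le-ju$. Since $j$ is arbitrary, this contradicts (2.3). □

The next statement describes all lower bounds on $\psi$ which can serve in place of calmness.

**Proposition 2.2.** *For any function $\omega:\mathbb R^d\to[-\infty,+\infty]$ with $\omega(0)=0$, the following are equivalent.*

(a) *$\limsup_{t\downarrow0}\omega(\gamma(t))/t>-\infty$ for every path $\gamma$.*

(b) *For all $n,f,\Phi$, every local solution with $\psi-\psi(0)\ge\omega$ has a multiplier.*

(c) *For $n=1$, $f(x)=x$ and every single-valued Lipschitz $\Phi$, every local solution with $\psi-\psi(0)\ge\omega$ has a multiplier in Clarke's sense.*

*Proof.* Prop. 2.1 gives (a)⇒(b), and (b)⇒(c) is clear. Suppose that (a) fails along $\gamma:[0,a]\to\mathbb R^d$. Choose $t_j\in(0,a]$ with $t_{j+1}\le t_j/2$ and $\omega(\gamma(t))\le-(j+2)t$ on $(0,t_j]$. The function

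$$\varphi(t)=\sum_{i\ge1}\min\{t,t_i\},\qquad t\in[0,t_1],$$

is continuous and has slope at least $j$ on $[0,t_j]$. For $t_{j+1}<t\le t_j$,

$$\varphi(t)\le jt+2t_{j+1}\le-\omega(\gamma(t)).$$

Put $\varepsilon=\varphi(t_1)$ and $\Phi(x)=\gamma(\varphi^{-1}(\min\{|x|,\varepsilon\}))$. This map is Lipschitz, and $\hat x=0$ is the only feasible point. If $|x|=\varphi(t)$, then $x\ge-\varphi(t)\ge\omega(\Phi(x))$. Hence $\psi-\psi(0)\ge\omega$.

For every $j$, the map $\Phi$ is $(1/j)$-Lipschitz near $0$. Regular normals $(x^*,-\lambda)$ to $G$ near the origin therefore satisfy $|x^*|\le|\lambda|/j$. Consequently $N_G(0,0)$ and its closed convex hull lie in $\{0\}\times\mathbb R^d$. As $f'(0)=1$, assertion (c) fails. □

**Corollary.** *Calmness on a set $T\subset\mathbb R^d\setminus\{0\}$ guarantees a multiplier in every problem if and only if $T$ meets every path.*

*Proof.* Take $\omega(s)=-r|s|$ on $T\cup\{0\}$ and $\omega=-\infty$ elsewhere. Then use that $|\gamma(t)|\le t$ and that every initial part of a path is a path. □

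Thus it is enough to test calmness on a sequence of spheres with radii tending to zero, however sparse. For $d=2$ the spiral given in polar coordinates by $\rho=1/\vartheta$, $\vartheta\ge1$, is also enough. Indeed, along a path avoiding it, a continuous branch of $1/\rho-\vartheta$ omits $2\pi\mathbb Z$ for small $t$ and so stays bounded. The path would then cross the successive rays $\vartheta=k\pi$ at distances of order $1/k$ from the origin, and its length would be infinite.

**Example.** Let $a_k=1/k!$. Let $\theta$ be the even continuous function with $\theta(0)=0$ whose slope is $1/k$ on $(a_{k+1},a_k)$ for odd $k$, and $1$ elsewhere on $(0,\infty)$. Consider

$$f(x)=x_1,\qquad\Phi(x)=\theta(x_1)+x_2^2,\qquad\hat x=0,\qquad\varepsilon=1 .$$

Here $\psi(\theta(a_k))=-a_k$, and $\psi(s)=+\infty$ for $s<0$. For even $k$ we have $\theta(a_k)\ge a_k/2$, so the Corollary applies with $T=\{\pm\theta(a_k)\mid k\text{ even}\}$.

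For odd $k$ we have $\theta(a_k)\le2a_k/k$. Hence the problem is not calm, and $\Phi$ is not metrically subregular in any direction. Moreover, $\hat x$ also minimizes the objective $x_2$, for which no multiplier exists. So every condition on the constraints alone which guarantees the rule must fail here.

The Corollary uses no information about $\Phi$. Much smaller test sets can suffice if $\Lambda_0$ is taken into account. For a polytope $P\subset\mathbb R^d$, let $P_\lambda$ be the face on which $\langle\lambda,\cdot\rangle$ is maximal, and put

$$T_P=\bigcup\{P_\lambda\mid 0\ne\lambda\in\Lambda_0(\hat x,0)\}.$$

**Proposition 2.3.** *Let $\hat x$ be a local solution and $P$ a polytope with $0\in P\setminus T_P$. If the problem is calm on $\bigcup_kt_kT_P$ for some sequence $t_k\downarrow0$, then $\Lambda(\hat x,0)\ne\emptyset$.*

*Proof.* The cone $C=\bigcup\{N_P(s)\mid s\in P\setminus T_P\}$ is closed, being a finite union of closed cones. Since $\lambda\in N_P(s)$ means $s\in P_\lambda$, we have $C\cap\Lambda_0(\hat x,0)=\{0\}$.

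Assume that $\Lambda(\hat x,0)=\emptyset$. Take $r$ from (2.2), and $c$ from Lemma 2.1 applied to $C$ and $r+1$. Let $(x_k,s_k)$ minimize

$$f(x)+c|x-\hat x|+(r+1)|s|\quad\text{on}\quad G\cap(B(\hat x,\varepsilon)\times t_kP).$$

The minimum is at most $f(\hat x)$. By (2.2) and $0\notin T_P$, this forces $s_k\notin t_kT_P$, so $N_{t_kP}(s_k)\subset C$.

Further, $s_k\to0$. Every cluster point $x$ of $(x_k)$ is therefore feasible, and it satisfies $f(x)+c|x-\hat x|\le f(\hat x)$. Thus $x_k\to\hat x$, and for large $k$ we contradict the lemma with $K=t_kP$. □

**Definition 2.1.** A polytope $P$ with at least two vertices *resolves* a closed cone $A$ if $P_\lambda$ is a single vertex for every nonzero $\lambda\in A$.

This property is invariant under translations of $P$, so we may assume that $0$ is the barycentre of the vertices $b_1,\dots,b_\nu$. If $P$ resolves $\Lambda_0(\hat x,0)$, then Prop. 2.3 requires (2.2) only at the points $t_kb_i$.

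For nonlinear programs whose nonzero abnormal multipliers lie in an open half-space, a test in one direction is essentially contained in the directional estimates of [14]. Minimization over a convex set is used in a related way in [3].

## 3. APPLICATIONS

Consider now the family of problems

$$f(x)\to\inf\quad\text{subject to}\quad p\in\Phi(x), \tag{3.1}$$

where $p$ runs through a subspace $L\ne\{0\}$ of $\mathbb R^d$, equipped with its Lebesgue measure. In (1.1), the choice $L=\mathbb R^m\times\{0\}$ leaves $S$ unperturbed.

Ordinary calmness can fail on a set of positive measure even for $n=d=1$. To see this, take $\Phi=W^{-1}$ with $W$ continuous and nowhere differentiable. The objectives $\pm x$ give the value functions $\pm W$, and by Stepanov's theorem the two families cannot both be calm almost everywhere. Prop. 2.3 nevertheless leads to the following result.

**Proposition 3.1.** *For almost every $p\in L$, each local solution $x$ of (3.1) such that $\Lambda_0(x,p)$ is resolved by a polytope contained in $L$ satisfies $\Lambda(x,p)\ne\emptyset$. The polytope may depend on $(x,p)$.*

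*Proof.* *Step 1: reduction.* The unit vectors of a closed cone form a compact set, so a resolving polytope still resolves the cone after a small displacement of its vertices. Hence countably many polytopes suffice. Fix one of them, $P\subset L$, with vertices $b_1,\dots,b_\nu$ whose barycentre is $0$. Fix also a closed ball $U\subset\mathbb R^n$ with rational centre and radius.

Let $\Sigma$ consist of all $(x,p)\in G\cap(\operatorname{int}U\times L)$ such that $x$ minimizes $f$ on $U\cap\Phi^{-1}(p)$, the polytope $P$ resolves $\Lambda_0(x,p)$, and $\Lambda(x,p)=\emptyset$. By the Lindelöf property, it suffices to show that each $(x_0,p_0)\in\Sigma$ has a neighbourhood in $\Sigma$ whose projection to $L$ is null.

*Step 2: a common value function.* Let $C$ be the union of the cones $N_P(s)$ over all $s\in P$ other than the vertices. This cone is closed and consists of those $\lambda$ for which $P_\lambda$ is not a single point. Take $c$ from Lemma 2.1 at $(x_0,p_0)$ with $r=0$.

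Choose $0<\varepsilon\le c/2$ with $B(x_0,\varepsilon)\subset U$, and put $a=f(x_0)+\varepsilon^2/8$. By compactness and the minimality of $x_0$, there is $\eta\in(0,\varepsilon/2]$ such that $f<a$ on $B(x_0,\eta)$ and

$$f(x)>f(x_0)-\varepsilon^2/8\quad\text{for }(x,s)\in G\cap(B(x_0,\varepsilon)\times B(p_0,2\eta)). \tag{3.2}$$

Let $\Sigma_0=\Sigma\cap B((x_0,p_0),\eta)$, let $X$ be its projection to $\mathbb R^n$, and put $h=\operatorname{dist}_X^2$. The function $h$ is $2\varepsilon$-Lipschitz on $B(x_0,\varepsilon)$ and is at least $\varepsilon^2/4$ on the boundary of this ball. Define the bounded lower semicontinuous function

$$w(s)=\min\big\{a,\ \inf\{f(x)+h(x)\mid x\in B(x_0,\varepsilon),\ s\in\Phi(x)\}\big\}.$$

It has the following property.

$(*)$ *If $K$ is closed, $s\in K\cap B(p_0,2\eta)$, $w(s)<a$ and $N_K(s)\subset C$, then $s$ does not minimize $w$ on $K$.*

Indeed, the infimum defining $w(s)$ is attained at some $x$, and (3.2) shows that $x$ is interior to $B(x_0,\varepsilon)$. If $s$ minimized $w$ on $K$, then $(x,s)$ would be a local minimizer of $f+h$ on $G\cap(\mathbb R^n\times K)$, contrary to Lemma 2.1.

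*Step 3: an integral estimate.* Let $D=L\cap B(p_0,\eta)$. For $t>0$ with $tP\subset\eta B$, put

$$w_t(p)=\min_{p+tP}w,\qquad D_i=\{p\in D\mid w_t(p)=w(p+tb_i)<a\}.$$

The function $w_t$ is lower semicontinuous and $w_t\le w$. By $(*)$ with $K=p+tP$, the Borel sets $D_i$ cover $\{p\in D\mid w_t(p)<a\}$.

We claim that the translates $D_i+tb_i$ are pairwise disjoint. Suppose that $q=p+tb_i=p'+tb_j$ with $p\in D_i$, $p'\in D_j$ and $i\ne j$. Then $w(q)<a$, and $q$ minimizes $w$ on

$$K=(p+tP)\cup(p'+tP).$$

Regular normals to $K$ at $q$ belong to $N_P(b_i)\cap N_P(b_j)\subset C$. Any other point of $K$ close to $q$ lies in one of the two polytopes without being its vertex, so its regular normals also belong to $C$. Hence $N_K(q)\subset C$, which contradicts $(*)$ and proves the claim.

Since $a-w\ge0$, it follows that

$$\int_D(a-w_t)\le\sum_i\int_{D_i+tb_i}(a-w)\le\int_{D+tP}(a-w).$$

Subtracting $\int_D(a-w)$ gives

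$$\int_D(w-w_t)\le\sup(a-w)\cdot\operatorname{meas}\big((D+tP)\setminus D\big)=O(t).$$

By Fatou's lemma, almost every $p\in D$ satisfies

$$\liminf_{k\to\infty}k\big(w(p)-w_{1/k}(p)\big)<\infty. \tag{3.3}$$

*Step 4: conclusion.* Let $(x,p)\in\Sigma_0$. Then $p\in D$, $w(p)=f(x)$ and $h\le|\cdot-x|^2$. Let $\tilde\psi$ be the value function for the objective $f+|\cdot-x|^2$, the map $\Phi-p$ and the ball $B(x,\varepsilon/2)$. We have $\tilde\psi(s)\ge w(p+s)$, with equality at $s=0$.

If (3.3) held at $p$, this problem would be calm on the vertices of $t_kP$ for some sequence $t_k\downarrow0$. Prop. 2.3 would then provide a multiplier. The quadratic term does not change the subdifferential at $x$, so $\Lambda(x,p)$ would be nonempty. Thus (3.3) fails on the whole projection of $\Sigma_0$, and this projection is null. □

For two classes of cones the polytope condition is exactly what is needed. By a *half-plane* we mean a closed half of a two-dimensional subspace.

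**Proposition 3.2.** *Let $A\subset\mathbb R^d$ be a closed cone, and assume that $d=2$ or that $A$ is convex. The following are equivalent.*

(a) *$A$ contains no half-plane.*

(b) *$A$ is resolved by a polytope.*

(c) *There is a countable set $T$ such that calmness on $T$ guarantees a multiplier in every problem with $\Lambda_0(\hat x,0)\subset A$.*

(d) *For all $n,f,\Phi$ and almost every $p\in\mathbb R^d$, each local solution $x$ of (3.1) with $\Lambda_0(x,p)\subset A$ has a multiplier.*

*Proof.* Assume (a). If $d=2$, the complement of $A$ meets every open unit semicircle. By compactness, there are finitely many unit vectors $v_i\notin A$ such that each open semicircle contains one of them. The polygon $\{s\mid\langle v_i,s\rangle\le1\text{ for all }i\}$ is bounded and its edge normals lie outside $A$, so it resolves $A$.

If $A$ is convex, it is either pointed or a line. Some $e\neq0$ is then orthogonal to no nonzero element of $A$, and the segment $[-e,e]$ resolves $A$. This proves (b).

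By Props. 2.3 and 3.1, (b) implies (c) and (d).

It remains to refute (c) and (d) when $A$ contains a half-plane $H$. We use a tree whose ends fill the plane, an idea borrowed from Kaufman [9]. First let $d=2$ and $H=\{\lambda\mid\langle\lambda,e\rangle\ge0\}$ with $|e|=1$. For $k\ge0$ and $q\in Z_k=8^{-k}\mathbb Z^2$ put

$$z_k(q)=(-2^{-k},\ q+4^{-k}e)\in\mathbb R\times\mathbb R^2 .$$

For each $q\in Z_{k+1}$ choose a nearest $q'\in Z_k$, and join $z_{k+1}(q)$ to $z_k(q')$ by a segment of *generation* $k$. Its direction is

$$(-1,\beta e'),\qquad\text{where }\ \beta=\tfrac32\,2^{-k},\quad|e'-e|\le\tfrac43\,2^{-k}. \tag{3.4}$$

Let $\Gamma$ be the union of all these segments. Its projection $E$ to $\mathbb R^2$ is a null set. Take $f(x)=x$ and

$$G=\big(\Gamma+\mathbb R_+\times\{0\}\big)\cup\big(\mathbb R_+\times\mathbb R^2\big).$$

Each generation is locally finite, so $G$ is closed. For $p\notin E$ the feasible set is $\mathbb R_+$ and the solution is $x=0$.

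Fix $p\notin E$, and let $(x^*,-\lambda)$ be a regular normal at a point $(x,s)\in G$ near $(0,p)$. If $x>0$, this normal is zero. The same is true if $x=0$, because the contingent cone then contains $\mathbb R_+\times\mathbb R^2$ and also $(-1,0)$, as the nodes $z_k(q)$ with $q\in Z_k$ nearest to $s$ show.

If $x<0$, the contingent cone contains $(1,0)$ and the direction (3.4) of a segment whose projection contains $s$. Hence

$$0\le-x^*\le\beta\langle\lambda,e'\rangle .$$

The projection of finitely many generations is closed and misses $p$. Therefore $\beta\to0$ and $e'\to e$ as $s\to p$, and we obtain $N_G(0,p)\subset\{0\}\times(-H)$.

Thus $\Lambda_0(0,p)\subset H$ and $\Lambda(0,p)=\emptyset$ for all $p\notin E$, which refutes (d). If $T$ is countable, then $p+(T\cup\{0\})$ misses $E$ for almost every $p$. For such $p$, the value function of the problem with the map $\Phi-p$ vanishes on $T\cup\{0\}$, which refutes (c). For $d>2$, take the product of $G$ with the orthogonal complement of the plane spanned by $H$. □

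Finally we turn to the generalized mathematical program

$$f(x)\to\inf\quad\text{subject to}\quad\mu(x)-p\in K,\quad x\in S, \tag{3.5}$$

where $K\subset\mathbb R^m$ is closed and $\mu:\mathbb R^n\to\mathbb R^m$ is only locally Lipschitz. A hypothesis on $K$ alone is sufficient here.

**Proposition 3.3.** *Suppose that each cone $N_K(y)$, $y\in K$, is resolved by some polytope. For $m=2$ this means that none of them contains a half-plane. Then for almost every $p\in\mathbb R^m$, every local solution $x$ of (3.5) admits $y^*\in N_K(\mu(x)-p)$ with*

$$0\in\partial f(x)+\partial\langle y^*,\mu\rangle(x)+N_S(x).$$

*Proof.* Put $F(x)=\mu(x)-K$ and $\Phi(x)=F(x)\times(x-S)$. Apply the chain rule [15, Cor. 10.50] to the map $(x,p)\mapsto\mu(x)-p$; its qualification condition holds automatically because of the term $-p$. It shows that $D^*F(x,p)(y^*)$ is empty unless $y^*\in N_K(\mu(x)-p)$, and is then contained in $\partial\langle y^*,\mu\rangle(x)$.

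By (2.1), every nonzero abnormal multiplier $(y^*,u^*)$ therefore has $0\ne y^*\in N_K(\mu(x)-p)$. If $P$ resolves this normal cone, then $P\times\{0\}$ resolves $\Lambda_0(x,(p,0))$. It remains to apply Prop. 3.1 with $L=\mathbb R^m\times\{0\}$. □

**Remark.** Segments would not suffice in this result. Remove from $\mathbb R^2$ any family of pairwise disjoint open Reuleaux triangles with the same orientation, and call the remainder $K$. Every proximal normal to $K$ is an inner normal to one of the circular arcs. Hence all normal cones lie in the union $A$ of three sectors of angle $60^\circ$, separated by gaps of $60^\circ$, and Prop. 3.3 applies. At a point where holes with diameters tending to zero accumulate, the normal cone equals $A$. Every line through the origin meets $A\setminus\{0\}$, so no segment resolves it.

## CONCLUSION

As far as lower bounds on the value function are concerned, Props. 2.1 and 2.2 settle what can replace the regularity and calmness assumptions of [12]. The answer is the same for the limiting rule and for Clarke's rule. When the abnormal multipliers are confined to a given cone, Prop. 3.2 decides whether countably many perturbations suffice and whether the rule holds almost everywhere, but only for planar or convex cones. For nonconvex cones in dimension three or more, our proofs show that a resolving polytope is sufficient and that the absence of half-planes is necessary. The exact condition in that case is left open.
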